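\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Tight Hardness of Approximation for Fair $k$-Center\\ with Well-Mixed Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fair $k$-center problem asks for a prescribed number of centers from each group of points in a metric space, so that the largest distance from a point to the centers is as small as possible. Thejaswi recently showed that the approximation factor $3$ is optimal even when every group must be represented. In those hard instances, one requirement is spent on points that lie far from all other data. We determine how much of the hardness survives when the groups are well mixed, meaning that every point has a member of every group within $\lambda$ times the optimal radius. Assuming $\p\neq\np$, the best polynomial-time factor in general metrics is exactly $\min\{3,2+\lambda\}$. The lower bound holds for any efficiently computable way of dividing $k$ among two or more groups, including two equal shares and one center per group. It also holds when the groups have equal size and fairness does not increase the optimal radius.

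For two groups we also determine the effect of the price of fairness. If, in addition, the fair optimum is at least $\pi\ge1$ times the unconstrained one, then the best factor, over worst-case requirements, is exactly $\min\{2/\pi+\lambda,\ \max\{2,\,1+2/\pi\}\}$ whenever such instances exist. Thus two groups admit a factor below $3$ as soon as the price of fairness is bounded away from $1$. For three or more groups, a large price of fairness alone does not help.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to summarize a data set is to select $k$ of its points, called centers, so that every point is close to one of them. The $k$-center problem measures such a summary by its radius, the largest distance from a point to its nearest center. A greedy algorithm finds a radius within a factor $2$ of the optimum, and no polynomial-time algorithm does better unless $\p=\np$~\cite{gonzalez,hs85}.

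When the points belong to demographic groups, the summary may also have to contain a given number of members of each group. This is the fair $k$-center problem of Kleindessner, Awasthi and Morgenstern~\cite{kam}. It has a polynomial-time $3$-approximation~\cite{chen,jones}. A matching lower bound follows from the work of Chuzhoy et al.~\cite{chuzhoy} if a group may receive no center at all. Thejaswi~\cite{thejaswi} argued that this degenerate case says little about the instances for which fairness is intended. That paper proves the same lower bound for two groups with positive requirements, and for $k$ groups with one center each.

These reductions still leave a form of degeneracy in the geometry. They satisfy the second group by adding points whose distance from the data is more than three times its diameter, so the original data is again summarized by one group alone. In applications one expects the groups to overlap, so that each individual has similar individuals in the other groups. We call an instance \emph{$\lambda$-mixed} if every point has a member of every group within $\lambda$ times the optimal radius. A second way for an instance to be non-degenerate is that the requirements actually bind. This is measured by the \emph{price of fairness}, the ratio of the fair optimum to the unconstrained optimum.

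Mixing certainly helps. Moving each greedy center to a nearby point of the desired group gives a factor $2+\lambda$. This procedure assigns groups to centers arbitrarily, so one might expect a more careful algorithm to recover the factor $2$, at least for two groups with equal requirements. For $\lambda<1$ we know of no earlier lower bound above the factor $2$ inherited from unconstrained $k$-center.

\xhdr{Technical challenges}
We start from the layered construction of Chuzhoy et al.~\cite{chuzhoy}. It has \emph{clients}, which must be covered by \emph{suppliers}. The suppliers are data points too, so they must in turn be covered by \emph{helpers}. A helper is at distance $2$ from many clients, and therefore both covering problems have to be hard. Two new difficulties arise for mixed groups.

First, every client needs a nearby twin in each other group, and the twins must be covered as well. If they use the suppliers of the original clients, then opening a twin is as good as opening a client, and the gap falls to $2$. If they all use one common center, then that center is within $1+\lambda$ of every client. We cover them by a third hard instance, the \emph{guards}, and take the clients to be a product of two set systems.

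Second, no requirement can be used up on isolated points. With two equal requirements, an algorithm may spend half of its centers on clients and helpers. The hardness then depends on constants: we need nearly tight bounds both on what a client can serve and on what a set of helpers can serve. We obtain them from the theorem of Dinur, Guruswami, Khot and Regev~\cite{dgkr} and from Feige's reduction~\cite{feige}, and we place all useful helpers in the same group as the clients so that the two compete for one requirement. With these tools we address the following question.

\begin{tcolorbox}
\textbf{Question:} \emph{How much of the factor-$3$ barrier for fair $k$-center remains when the groups are well mixed, or when the fairness requirements increase the optimal radius?}
\end{tcolorbox}

\xhdr{Our contributions}
All results concern general metrics, and all lower bounds assume $\p\ne\np$.
\begin{itemize}
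\item[($i$)] The best polynomial-time factor on $\lambda$-mixed instances is $\min\{3,2+\lambda\}$ (Theorem~\ref{thm:mixed} and Corollary~\ref{cor:mixed}). The reduction accepts any vector of two or more positive requirements with a large enough sum. It produces groups of equal size, and its yes-instances have price of fairness $1$. The case $\lambda=1$ strengthens both theorems of~\cite{thejaswi}, and $\lambda=1$ is the smallest value for which they remain true.
\item[($ii$)] For $\lambda$-mixed instances with two groups and price of fairness at least $\pi$, the best factor over worst-case requirements is
\[
\alpha(\lambda,\pi):=\min\Bigl\{\frac2\pi+\lambda,\ \max\Bigl\{2,\ 1+\frac2\pi\Bigr\}\Bigr\}
\]
whenever such instances exist (Theorem~\ref{thm:two}). The upper bound uses a simple algorithm that is specific to two groups. With three or more groups and no mixing assumption, the best factor is $3$ for every $\pi$ (Proposition~\ref{prop:three}).
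\end{itemize}

Section~\ref{sec:defs} gives the definitions and the two hardness results that we use. Section~\ref{sec:hardness} proves the upper and lower bounds. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Definitions}\label{sec:defs}

\begin{definition}[The fair $k$-center problem]
An instance consists of a finite metric space $(U,d)$, a partition of $U$ into $t\ge2$ groups $G_1,\dots,G_t$, and requirements $1\le r_i\le|G_i|$ with $k:=\sum_i r_i<|U|$. A set $S\subseteq U$ is \emph{fair} if $|S\cap G_i|=r_i$ for all $i$. The goal is to find a fair set that minimizes
\[
\cost(S):=\max_{x\in U}d(x,S).
\]
We write $\opt$ for the minimum, and $\opt_0$ for the minimum cost of an arbitrary set of $k$ points.
\end{definition}

A set with at most $r_i$ points in each $G_i$ extends to a fair set of no larger cost. We use this without further comment.

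\begin{definition}[Mixing and the price of fairness]
The \emph{separation} of an instance is
\[
\sep:=\max_{x\in U}\ \max_{i\in[t]}\ d(x,G_i).
\]
The instance is \emph{$\lambda$-mixed} if $\sep\le\lambda\cdot\opt$. Its \emph{price of fairness} is $\opt/\opt_0$. For rational $\lambda>0$ and $\pi\ge1$, the class $\C(\lambda,\pi)$ consists of the $\lambda$-mixed instances whose price of fairness is at least $\pi$.
\end{definition}

\begin{definition}[Approximation threshold]
A class of instances has \emph{threshold} $\alpha$ if some polynomial-time algorithm returns a fair set of cost at most $\alpha\cdot\opt$ on every instance of the class, and, unless $\p=\np$, this fails for every constant smaller than $\alpha$.
\end{definition}

To prove that the factor $\alpha$ cannot be improved, it suffices to map satisfiable formulas to instances of the class with $\opt=1$, and unsatisfiable formulas to instances with $\opt\ge\alpha$. Our reductions start from the following two results.

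\begin{fact}[Hypergraph vertex cover~\cite{dgkr}]\label{fact:vc}
For every integer $s\ge3$ and every $\gamma>0$ there is a polynomial-time map from 3-CNF formulas to $s$-uniform hypergraphs with the following properties. If the formula is satisfiable, then some set containing at most a $\frac1{s-1}+\gamma$ fraction of the vertices meets every hyperedge. Otherwise, every set containing at least a $\gamma$ fraction of the vertices contains a hyperedge.\footnote{The construction in~\cite{dgkr} has vertex weights. They are removed in the standard way, by duplicating vertices.}
\end{fact}

A \emph{label cover} instance is a biregular bipartite graph on $L\cup R$ with alphabets $\Sigma_L,\Sigma_R$ and a map $\rho_{xy}:\Sigma_L\to\Sigma_R$ for each edge $xy$. A labeling $\sigma$ satisfies the edge $xy$ if $\rho_{xy}(\sigma(x))=\sigma(y)$.

\begin{fact}[Label cover~\cite{almss,raz,feige}]\label{fact:lc}
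For every $\delta>0$ there is a polynomial-time map from 3-CNF formulas to label cover instances whose degrees and alphabet sizes are bounded in terms of $\delta$. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.
\end{fact}

\section{Hardness of Approximation}\label{sec:hardness}

We first record the upper bounds that the reductions will match. We then combine Facts~\ref{fact:vc} and~\ref{fact:lc} into one covering problem. From it we derive the threshold for well-mixed groups, and finally the threshold for two groups as a function of both parameters.

\subsection{Upper bounds}

Part ($i$) below is an elementary form of the center-shifting idea of Jones, Nguyen and Nguyen~\cite{jones}. Part ($ii$) applies the threshold method of Hochbaum and Shmoys~\cite{hs86} at two scales.

\begin{proposition}\label{prop:upper}
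In polynomial time one can find a fair set of cost at most
\begin{itemize}
\item[($i$)] $2\,\opt_0+\sep$, for any number of groups;
\item[($ii$)] $\max\{2\,\opt,\ 2\,\opt_0+\opt\}$, for two groups.
\end{itemize}
\end{proposition}
\begin{proof}
($i$) Compute $k$ centers of cost at most $2\,\opt_0$~\cite{gonzalez}. Assign $r_i$ of them to group $i$, for each $i$, and replace every center by a nearest point of its assigned group. No center moves by more than $\sep$.

($ii$) Both $u:=\opt_0$ and $f:=\opt$ are distances between data points, so we may try all pairs of values and keep the best fair set found. Note that $u\le f$. Call a point \emph{pure} if its distance from the other group exceeds $f$. Let $P$ be a maximal set of pure points with pairwise distances greater than $2f$. In an optimal fair set, the points of $P\cap G_i$ are served by distinct centers of $G_i$. Hence $|P\cap G_i|\le r_i$.

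Start with $Q=\emptyset$. While some point that is not pure has distance greater than $2u$ from all of $P\cup Q$, add it to $Q$. The points of $P\cup Q$ have pairwise distances greater than $2\,\opt_0$, so $|P|+|Q|\le k$. Open the points of $P$. The unused requirements sum to $k-|P|\ge|Q|$, so we can assign a group to each $q\in Q$ without exceeding them. Since $q$ is not pure, its assigned group has a point within distance $f$ of $q$, and we open that point. Every pure point is now within $2f$ of a center, and every other point is within $2u+f$.
\end{proof}

\begin{remark}\label{rem:empty}
The argument for ($i$), applied to an optimal unconstrained solution, gives $\opt\le\opt_0+\sep$. Therefore $\C(\lambda,\pi)$ is empty unless $1/\pi+\lambda\ge1$.
\end{remark}

\subsection{A two-sided covering problem}

Throughout, $\eta:=10^{-8}$. The next lemma places a hard hitting problem and a hard covering problem on the same ground set, with budgets that we may choose. Families of sets are indexed and may have repeated members.

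\begin{lemma}\label{lem:system}
There are a polynomial $N$ with integer values at least $8$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ and integers $N(|\varphi|)\le k_1\le k_2$ in unary, it outputs a set $V$ and two families $\E,\F$ of subsets of $V$ such that:
\begin{itemize}
\item[(a)] $|V|\ge k_2/\eta$, and $1\le|e|\le(1+\eta)|V|/k_2$ for all $e\in\E$.
\item[(b)] If $\varphi$ is satisfiable, then some set of at most $k_2$ elements meets every member of $\E$, and some subfamily of at most $k_1$ members of $\F$ covers $V$.
\item[(c)] If $\varphi$ is unsatisfiable, then every subset of $V$ of size at least $\eta|V|$ contains a member of $\E$.
\item[(d)] If $\varphi$ is unsatisfiable, then for every $a\ge0$, any $a$ members of $\F$ leave at least $(\exp(-a/k_1)-\eta)|V|$ elements uncovered.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\gamma:=\eta/4$. We ($i$) build the covering problem, ($ii$) build the hitting problem, and ($iii$) put them on one ground set. Step ($i$) is Feige's maximum coverage reduction~\cite{feige}. We include its proof because we need it for every number of chosen sets and with a universe of linear size.

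\begin{claim}\label{claim:feige}
There is a constant $B$ such that from $\varphi$ we can compute, in polynomial time, an integer $\kappa$ and a family of subsets of a set $\Omega$ with $|\Omega|\le B\kappa$, with the following properties. If $\varphi$ is satisfiable, then $\kappa$ of the sets cover $\Omega$. Otherwise, any $a$ of the sets leave at least an $\exp(-a/\kappa)-\gamma$ fraction of $\Omega$ uncovered.
\end{claim}
\begin{proof}
Let $M:=\ln(1/\gamma)$. Choose an integer $q\ge2$ with $(1-1/q)^{q\xi}\ge\exp(-\xi)-\gamma/2$ for all $\xi\in[0,M]$. Then let $\ell:=4qM/\gamma$ and $\delta:=\gamma/(4q^2\ell^2)$. Apply Fact~\ref{fact:lc} and put $\kappa:=|L|$.

The set $\Omega$ consists of all tuples $(y,x_1,\dots,x_q,g)$, where $y\in R$, the $x_j$ are neighbors of $y$ (not necessarily distinct), and $g:\Sigma_R\to[q]$. Degrees and alphabets are bounded, so $|\Omega|\le B\kappa$ for a constant $B$. There is one set for each pair $(x,\beta)\in L\times\Sigma_L$. It contains the tuples for which some $j$ has $x_j=x$ and $g(\rho_{xy}(\beta))=j$. If $\sigma$ satisfies all edges, then the $\kappa$ sets $(x,\sigma(x))$ cover every tuple, as witnessed by $j=g(\sigma(y))$.

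Now let $\varphi$ be unsatisfiable and choose $a$ sets. We may assume $a/\kappa\le M$, since otherwise the claimed bound is negative. Let $A_x$ be the set of labels $\beta$ for which $(x,\beta)$ is chosen. Draw $(y,x_1,\dots,x_q)$ uniformly, and let $P_j:=\rho_{x_jy}(A_{x_j})$. Each $x_j$ is uniform in $L$. By Markov's inequality, the probability that some $|A_{x_j}|$ exceeds $\ell$ is at most $qM/\ell=\gamma/4$.

Fix $i\ne j$, and let $\theta$ be the probability that $P_i\cap P_j\ne\emptyset$ and $|A_{x_i}|,|A_{x_j}|\le\ell$. Label each $x\in L$ by a random member of $A_x$. Independently, label each $y\in R$ by $\rho_{x'y}(\beta')$, where $x'$ is a random neighbor of $y$ and $\beta'$ is a random member of $A_{x'}$. Use an arbitrary label when a list is empty. In expectation this satisfies at least a $\theta/\ell^2$ fraction of the edges, so $\theta\le\ell^2\delta$. Consequently $P_1,\dots,P_q$ are pairwise disjoint except with probability at most $\gamma/4+q^2\ell^2\delta=\gamma/2$.

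When they are disjoint, the fraction of functions $g$ for which the tuple is uncovered equals $(1-1/q)^{\sum_j|P_j|}$, which is at least $(1-1/q)^{\sum_j|A_{x_j}|}$. The last exponent has mean $qa/\kappa$. By Jensen's inequality, the uncovered fraction of $\Omega$ is at least $(1-1/q)^{qa/\kappa}-\gamma/2\ge\exp(-a/\kappa)-\gamma$.
\end{proof}

For step ($ii$), fix an integer $s\ge\max\{1+2/\gamma,\,2B/\gamma\}$, and apply Fact~\ref{fact:vc} with error $\gamma/(2s)$. Let the hypergraph have $n_0$ vertices. If $\varphi$ is satisfiable, it has a vertex cover of size at most $(1+\gamma)n_0/s$. Choose the polynomial $N$ so that $N(|\varphi|)\ge\max\{8,\kappa/\gamma,n_0/\gamma\}$. Let $(V,\E)$ be the disjoint union of $\lfloor sk_2/((1+\gamma)n_0)\rfloor$ copies of the hypergraph. This gives the first half of (b). It also gives (c), because a set of density at least $\eta$ has density at least $\eta$ in some copy. Moreover,
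\[
|V|\ \ge\ \frac{sk_2}{1+\gamma}-n_0\ \ge\ (1-2\gamma)sk_2\ \ge\ \frac{sk_2}{2}.
\]
This implies (a), and also $Bk_2\le\gamma|V|$.

For step ($iii$), take $\lfloor k_1/\kappa\rfloor$ disjoint copies of the system of Claim~\ref{claim:feige}. Let $\Omega'$ be their combined universe, and let $\kappa':=\kappa\lfloor k_1/\kappa\rfloor$, so that $(1-\gamma)k_1\le\kappa'\le k_1$. If $\varphi$ is satisfiable, then $\kappa'$ sets cover $\Omega'$. Otherwise, by convexity of the exponential, any $a$ sets leave uncovered a fraction of $\Omega'$ that is at least
\[
\exp(-a/\kappa')-\gamma\ \ge\ \exp(-a/k_1)-2\gamma.
\]
Here we used $\exp(-\xi)-\exp(-\xi/(1-\gamma))\le\xi\exp(-\xi)\,\gamma/(1-\gamma)\le\gamma$ for $\xi\ge0$.

Since $|\Omega'|\le Bk_1\le\gamma|V|$, there is a map $\psi:V\to\Omega'$ in which every element has at least $(1-\gamma)|V|/|\Omega'|$ preimages. Let $\F$ consist of the preimages under $\psi$ of the sets of the system. A cover of $\Omega'$ gives a cover of $V$, and uncovered fractions decrease by at most $\gamma$. This proves the second half of (b), and (d).
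\end{proof}

\subsection{Well-mixed regime}

\begin{theorem}\label{thm:mixed}
Fix a rational $\lambda\in(0,1]$. There is a polynomial-time algorithm that takes a 3-CNF formula $\varphi$ and positive integers $r_1,\dots,r_t$ in unary, with $t\ge2$ and $k=\sum_ir_i\ge200\,N(|\varphi|)$, and outputs a fair $k$-center instance with these requirements such that:
\begin{itemize}
\item the points are partitioned into sets of diameter $\lambda$, each containing exactly one point of every group;
\item if $\varphi$ is satisfiable, then $\opt_0=\opt=1$;
\item if $\varphi$ is unsatisfiable, then $\opt\ge2+\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
We define a metric with some free parameters, which will be used again for Theorem~\ref{thm:two}. We then ($i$) describe a good solution when $\varphi$ is satisfiable (Claim~\ref{claim:yes}), ($ii$) identify the points that can serve a client (Claim~\ref{claim:near}), ($iii$) give a condition under which some client is left unserved (Claim~\ref{claim:no}), and ($iv$) choose the parameters according to the requirements.

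\xhdr{Construction}
The parameters are integers $k_1\le k_2$ and $k_3$, all at least $N(|\varphi|)$, a nonempty set $J\subseteq[t]$, and lengths $u,h\in(0,1]$. Apply Lemma~\ref{lem:system} with budgets $(k_1,k_2)$ to obtain $(V,\E,\F)$. Apply it again with budgets $(k_3,k_3)$, and call the resulting ground set and first family $(W,\E')$. There are five kinds of \emph{sites}:
\begin{itemize}
\item a \emph{client} $z=(e,e')$ for every $e\in\E$ and $e'\in\E'$;
\item a \emph{supplier} for every $v\in V$;
\item a \emph{helper} for every $F\in\F$;
\item a \emph{guard} for every $w\in W$;
\item a single \emph{root} $o$.
\end{itemize}
Every site $x$ has $t$ copies $x^1,\dots,x^t$, with $x^i\in G_i$. These copies are the points of the instance. Any two copies of a site are joined by a \emph{twin edge} of length $h$. Copies of different sites are joined by the following \emph{links}, where $z=(e,e')$ is any client:
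\begin{align*}
&z^1\sim v^i &&\text{for } v\in e,\ i\in[t];\\
&z^i\sim w^j &&\text{for } w\in e',\ i\ne1,\ j\in[t];\\
&v^i\sim F^j &&\text{for } v\in F,\ i\in[t],\ j\in J;\\
&o^i\sim F^j \text{ and } o^i\sim w^j &&\text{for } F\in\F,\ w\in W,\ i,j\in[t].
\end{align*}
A link has length $u$ if its endpoints lie in the same group, and length $\max\{u,h\}$ otherwise. The distance $d$ is the minimum of $3$ and the shortest-path distance, which is a metric.

\begin{claim}\label{claim:yes}
If $\varphi$ is satisfiable, there is a set $T$ of at most $k_1+k_2+k_3+1$ sites, at most $k_1$ of them helpers, with the following properties. Opening any one copy of each site of $T$, where the helper copies have indices in $J$, gives cost at most $\max\{u,h\}$. If $J=[t]$, opening all copies of the sites of $T$ gives cost at most $u$.
\end{claim}
\begin{proof}
Using Lemma~\ref{lem:system}(b), let $T$ consist of at most $k_2$ suppliers meeting every member of $\E$, at most $k_1$ helpers covering $V$, at most $k_3$ guards meeting every member of $\E'$, and the root. Each point $z^1$ is linked to an open supplier, and each other copy of $z$ is linked to an open guard. Each copy of a supplier is linked to an open helper. Each copy of a helper or a guard is linked to the open root, and the copies of the root are within $h$ of one another. If $J=[t]$ and all copies are open, each of these links can be chosen inside one group, and every copy of the root is open.
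\end{proof}

\begin{claim}\label{claim:near}
Let $z=(e,e')$ be a client, and let $y$ be a point with $d(z^1,y)<2u+h$. Suppose that $h\le u$ or $y\notin G_1$. Then $y$ is one of the following:
\begin{itemize}
\item a copy of $z$, of a supplier in $e$, or of a guard in $e'$;
\item a point $\tilde z^1$, where $\tilde z=(\tilde e,\tilde e')$ and $\tilde e\cap e\ne\emptyset$;
\item a point $F^j$, where $j\in J$ and $F\cap e\ne\emptyset$.
\end{itemize}
\end{claim}
\begin{proof}
Since $2u+h\le3$, there is a path from $z^1$ to $y$ of length less than $2u+h$. We first show that it has at most two links. If $h\le u$, three links have length at least $3u\ge2u+h$. If $y\notin G_1$, the path has an edge between two different groups. That edge has length at least $h$, so the path has at most one link besides it.

If the path has at most one link, then the site of $y$ is $z$ or is linked to a copy of $z$. This is the first case. If the path has two links, then it has no twin edge. Its first link goes from $z^1$ to a copy of some $v\in e$, and its second link gives one of the other two cases.
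\end{proof}

\begin{claim}\label{claim:no}
Let $\varphi$ be unsatisfiable, and let $S$ be a set of at most $32\min\{k_2,k_3\}$ points. Suppose that $h\le u$ or $S\cap G_1=\emptyset$. Let $a$ be the number of helper copies $F^j\in S$ with $j\in J$, and let $b$ be the number of client copies in $S\cap G_1$. If
\begin{equation}\label{eq:margin}
\exp(-a/k_1)-b/k_2\ \ge\ 35\eta,
\end{equation}
then some point has distance at least $2u+h$ from every point of $S$.
\end{claim}
\begin{proof}
Delete from $V$ the $a$ sets $F$ of these helpers, the sets $\tilde e$ of these $b$ clients, and every supplier that has a copy in $S$. Inequality~\eqref{eq:margin} implies $b\le k_2$. By Lemma~\ref{lem:system}(a) and (d), the fraction of $V$ that remains is at least
\[
\bigl(\exp(-a/k_1)-\eta\bigr)-\bigl(b/k_2+\eta\bigr)-32\eta\ \ge\ \eta.
\]
By Lemma~\ref{lem:system}(c), the remaining set contains some $e\in\E$.

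Next, delete from $W$ every guard that has a copy in $S$. For every client $(\tilde e,\tilde e')$ that has a copy in $S$, also delete one element of $\tilde e'$. At most $|S|\le32\eta|W|$ elements are deleted, so the remaining set contains some $e'\in\E'$.

Let $z=(e,e')$. By the choice of $e'$, the set $S$ contains no copy of $z$ and no copy of a guard in $e'$. By the choice of $e$, it contains none of the other points listed in Claim~\ref{claim:near}. Hence $z^1$ is the required point.
\end{proof}

\xhdr{Choice of parameters}
Number the groups so that $r_1$ is the smallest requirement. Then $r_1\le k/2$. Set
\[
u:=1,\qquad h:=\lambda,\qquad k_2:=\lceil9k/16\rceil,\qquad k_3:=\lceil k/32\rceil,
\]
and
\[
(k_1,J):=\begin{cases}
(\lceil3r_1/4\rceil,\ \{1\}) & \text{if } r_1\ge k/100,\\
(\lceil3k/8\rceil,\ [t]) & \text{if } r_1<k/100.
\end{cases}
\]
Since $k\ge200\,N(|\varphi|)$, these values are admissible, and $k_1+k_2+k_3+1\le31k/32+4\le k$. The sites give the partition in the theorem. There are at least $|V|>k$ of them, so each group has more than $k$ points.

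Suppose that $\varphi$ is satisfiable, and take $T$ from Claim~\ref{claim:yes}. We have $|T|\le k$, and $k_1\le r_1$ when $J=\{1\}$. We can therefore open one copy of each site of $T$, with helper indices in $J$, without exceeding any requirement. Thus $\opt\le1$. Any $k$ points miss some site, and copies of different sites are at distance at least $1$. Thus $\opt_0\ge1$, and both optima equal $1$.

Suppose that $\varphi$ is unsatisfiable, and let $S$ be fair. Then $|S|=k\le32\min\{k_2,k_3\}$ and $h\le u$, so it remains to check~\eqref{eq:margin}. If $r_1<k/100$, then $a\le k$ and $b<k/100$, and
\[
\exp(-a/k_1)-b/k_2\ \ge\ \exp(-8/3)-\tfrac{16}{900}\ >\ \tfrac1{20}.
\]
If $r_1\ge k/100$, then $J=\{1\}$, and so $a+b\le r_1$. The tangent to $\exp(-\xi)$ at $\xi=\ln\frac32>\frac25$ shows that $\exp(-\xi)\ge\frac{14}{15}-\frac23\xi$ for all $\xi$. Since $k_1\ge\frac34r_1$ and $k_2\ge\frac98r_1$, we obtain
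\[
\exp(-a/k_1)-\frac b{k_2}\ \ge\ \frac{14}{15}-\frac89\cdot\frac{a+b}{r_1}\ \ge\ \frac2{45}.
\]
In both cases Claim~\ref{claim:no} gives $\cost(S)\ge2+\lambda$.
\end{proof}

\begin{corollary}\label{cor:mixed}
For every rational $\lambda>0$, the $\lambda$-mixed instances have threshold $\min\{3,2+\lambda\}$. This remains true if the groups have equal size, the price of fairness is $1$, and the requirement vector is any prescribed function of $k$ that is computable in time polynomial in $k$ and has at least two entries, all positive.
\end{corollary}
\begin{proof}
For the upper bound, return the better of the solution of Proposition~\ref{prop:upper}($i$) and a $3$-approximation~\cite{chen,jones}. For the lower bound, apply Theorem~\ref{thm:mixed} with $\min\{\lambda,1\}$ in place of $\lambda$.
\end{proof}

\begin{remark}
The vectors $(\lfloor k/2\rfloor,\lceil k/2\rceil)$ and $(1,\dots,1)$ give the two regimes of~\cite{thejaswi}. The proof of the unsatisfiable case uses only $|S|\le k$ and $|S\cap G_1|\le r_1$. The lower bound therefore also applies to algorithms that respect the total $k$ and the cap on this one group, and ignore the other requirements.
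\end{remark}

\subsection{Two groups regime with a price of fairness}

Fairness is free in the yes-instances above. Proposition~\ref{prop:upper}($ii$) shows that, for two groups, a lower bound of $3$ needs instances in which it is nearly free. We now show that the two algorithms of Proposition~\ref{prop:upper} are together optimal for every pair of parameters not excluded by Remark~\ref{rem:empty}.

\begin{theorem}\label{thm:two}
Let $\lambda>0$ and $\pi\ge1$ be rational, with $1/\pi+\lambda\ge1$. The two-group instances in $\C(\lambda,\pi)$ have threshold
\[
\alpha(\lambda,\pi)=\min\Bigl\{\frac2\pi+\lambda,\ \max\Bigl\{2,\ 1+\frac2\pi\Bigr\}\Bigr\}.
\]
\end{theorem}
\begin{proof}
The better of the two solutions of Proposition~\ref{prop:upper} achieves this factor. For $\pi=1$ the lower bound is Corollary~\ref{cor:mixed}, so let $u:=1/\pi<1$. We distinguish two cases. ($i$) If $\lambda\le1$ or $u\ge1/2$, then $\alpha(\lambda,\pi)=2u+\min\{\lambda,1\}$, and we reuse the construction of Theorem~\ref{thm:mixed} (Claim~\ref{claim:caseone}). ($ii$) If $\lambda>1$ and $u<1/2$, then $\alpha(\lambda,\pi)=\min\{2u+\lambda,2\}$, and we use a construction with two scales (Claim~\ref{claim:casetwo}).

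\begin{claim}\label{claim:caseone}
Let $h:=\min\{\lambda,1\}$. From $\varphi$ we can construct, in polynomial time, a two-group instance with $\sep\le\lambda$ and the following properties. If $\varphi$ is satisfiable, then $\opt_0\le u$ and $\opt=1$. Otherwise, $\opt\ge2u+h$.
\end{claim}
\begin{proof}
Let $m:=N(|\varphi|)$, and set $k:=12m+8\le13m$, $r_1:=1$ and $r_2:=k-1$. The instance has four parts, and points in different parts are at distance $3$.

Two \emph{main parts} are copies of the construction in Theorem~\ref{thm:mixed}, with $t=2$, $J=\{1,2\}$, $k_1=k_2=k_3=m$, and lengths $u$ and $h$.

Two \emph{star parts} fix the value of $\opt$. Take a star with a hub and $k$ leaves, with edges of length $u$, and let $d_\star$ be its metric. A star part has two copies $x^1\in G_1$ and $x^2\in G_2$ of each vertex $x$ of the star. The distance between $x^i$ and $y^j$ is $d_\star(x,y)$ if $i=j$, and $d_\star(x,y)+1-u$ otherwise. Since $h\le\lambda$ and $1-u\le\lambda$, we have $\sep\le\lambda$.

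Suppose that $\varphi$ is satisfiable. Open both copies of the sites of $T$ from Claim~\ref{claim:yes} in each main part, and both copies of the hub in each star part. This uses at most $4(3m+1)+4=k$ points and has cost at most $u$. Keeping only the copies in $G_2$ respects the requirements and gives cost at most $1$. Conversely, any fair set has no center of $G_1$ in one of the star parts. That part has a leaf $x$ with $x^2$ not open, because $r_2<k$. The point $x^1$ is then at distance at least $u+(1-u)=1$ from every center. Hence $\opt_0\le u$ and $\opt=1$.

Suppose that $\varphi$ is unsatisfiable. Any fair set has no center of $G_1$ in one of the main parts. Apply Claim~\ref{claim:no} to the centers in that part. There are at most $13m$ of them, $b=0$, and $\exp(-13)>35\eta$. Some point of the part is therefore at distance at least $2u+h$ from these centers, and it is at distance $3\ge2u+h$ from all the others.
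\end{proof}

\begin{claim}\label{claim:casetwo}
Let $\lambda>1$, $u<1/2$ and $h:=\min\{\lambda,2-2u\}$. From $\varphi$ we can construct, in polynomial time, a two-group instance with $\sep\le\lambda$ and the following properties. If $\varphi$ is satisfiable, then $\opt_0\le u$ and $\opt=1$. Otherwise, $\opt\ge2u+h$.
\end{claim}
\begin{proof}
Note that $h>1$ and $2u+h\le2$. Let $m:=N(|\varphi|)$, and obtain $V$ and $\F$ from Lemma~\ref{lem:system} with budgets $(m,m)$. Let $m':=m+|\F|$, and obtain a ground set and first family $(W,\E')$ from the lemma with budgets $(m',m')$.

Start with the set $V\cup\F\cup\{o\}$. Put distance $1$ between $v$ and $F$ when $v\in F$, distance $1$ between $o$ and each $F\in\F$, and distance $2$ between all other pairs. Replace each $v\in V$ by a \emph{block}, which is a copy of $W\cup\E'$. The points of a block inherit the distances of $v$ to everything outside the block. Inside a block, $w$ and $e'$ are at distance $u$ when $w\in e'$, and all other pairs are at distance $2u$. Since $2u<1$, the result is a metric space $(X,d_X)$.

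The instance has two copies $x^1\in G_1$ and $x^2\in G_2$ of each $x\in X$. The distance between $x^i$ and $y^j$ is $d_X(x,y)$ if $i=j$, and $d_X(x,y)+h$ otherwise. Thus $\sep=h\le\lambda$. The requirements are $r_1:=m+1$ and $r_2:=4m'|V|$. Both are smaller than $|X|$, because $|W|\ge m'/\eta$.

Suppose that $\varphi$ is satisfiable. In each block take at most $m'$ elements of $W$ that meet every member of $\E'$, and take all of $\F\cup\{o\}$. Opening both copies of these points gives cost at most $u$ with at most $2(m'|V|+|\F|+1)\le k$ centers. For a fair solution, open in $G_1$ the point $o^1$ and at most $m$ members of $\F$ that cover $V$. In $G_2$ open one point of each block and all of $\F\cup\{o\}$. This respects the requirements and has cost at most $1$. Conversely, $|V|>r_1$, so any fair set has no center of $G_1$ in some block. The points of $G_1$ in that block are at distance at least $1$ from every center. Hence $\opt_0\le u$ and $\opt=1$.

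Suppose that $\varphi$ is unsatisfiable, and let $S$ be fair. Call $v\in V$ \emph{exposed} if its block contains no point of $S\cap G_1$, and $v$ lies in no set $F$ with $F^1\in S$. Since $r_1\le2m\le2\eta|V|$, Lemma~\ref{lem:system}(d) shows that at least $(\exp(-2)-3\eta)|V|\ge|V|/10$ elements are exposed. The block of some exposed element therefore contains at most $10r_2/|V|=40m'$ centers, all in $G_2$.

For each of these centers, delete one element from $W$: delete $w$ if the center is a copy of $w\in W$, and delete one element of $\tilde e'$ if it is a copy of $\tilde e'\in\E'$. At most $40\eta|W|$ elements are deleted, so by Lemma~\ref{lem:system}(c) the remaining set contains some $e'\in\E'$. Consider the copy of $e'$ in $G_1$ in this block. It is at distance $2u+h$ from the centers in the block, at distance at least $1+h>2u+h$ from the other centers of $G_2$, and at distance $2\ge2u+h$ from the centers of $G_1$.
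\end{proof}

In both claims, a satisfiable formula gives an instance of $\C(\lambda,\pi)$ with $\opt=1$. In case ($i$) Claim~\ref{claim:caseone}, and in case ($ii$) Claim~\ref{claim:casetwo}, maps an unsatisfiable formula to an instance with $\opt\ge\alpha(\lambda,\pi)$. This proves the theorem.
\end{proof}

The gain from a large price of fairness is specific to two groups.

\begin{proposition}\label{prop:three}
For every $t\ge3$ and every rational $\pi\ge1$, the instances with $t$ groups and price of fairness at least $\pi$ have threshold $3$.
\end{proposition}
\begin{proof}
The upper bound is known~\cite{chen,jones}. For the lower bound, take an instance of Theorem~\ref{thm:mixed} with $\lambda=1$ and $t-1$ groups, and let it have $n$ points. Add a group of $n+1$ points with requirement $n$. The new points are at distance $1/\pi$ from one another and at distance $3$ from all old points. Opening all old points and one new point shows that $\opt_0\le1/\pi$. A new center serves no old point within distance less than $3$. Hence $\opt=1$ if $\varphi$ is satisfiable, and $\opt\ge3$ otherwise.
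\end{proof}

\section{Further Related Work}\label{sec:related}

The closest works are those of Chuzhoy et al.~\cite{chuzhoy} and Thejaswi~\cite{thejaswi}. From the first we take the idea of stacking two covering problems and of using the strong soundness of~\cite{dgkr} between the layers. From the second we take the question of non-degenerate hardness, and the device of giving a point several copies at a small mutual distance. In~\cite{thejaswi} the copies of a point have identical distances to all other points. Our copies of a client are linked to different layers, and this is the source of the additive term $\lambda$.

Fair $k$-center is a special case of matroid center, for which Chen et al.~\cite{chen} gave a $3$-approximation. Jones et al.~\cite{jones} obtained the same factor with a faster algorithm. Other work has improved the factor by restricting the metric. Angelidakis, Sergeev and Westermark~\cite{asw} achieve $2.5$ on the real line. Lin et al.~\cite{lin} give Euclidean algorithms with factors below $3$ whose running time is exponential in $k$. For the supplier version with a partition matroid, Lee, Nagarajan and Wang~\cite{lnw} show that $3$ is optimal even in Euclidean space. Our results leave the metric arbitrary and restrict how the groups lie in it.

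A different notion of fairness asks that every cluster contain the groups in given proportions. It was introduced by Chierichetti et al.~\cite{fairlets}, and the sites in Theorem~\ref{thm:mixed} form what they call a fairlet decomposition. Dickerson et al.~\cite{dickerson} and Funk et al.~\cite{funk} combine this notion with requirements on the centers. We are not aware of earlier tight bounds for fair $k$-center in terms of the separation of the groups or the price of fairness.

\section{Conclusions}\label{sec:conclusions}

Assuming $\p\ne\np$, the factor-$3$ barrier for fair $k$-center does not depend on isolated points or unequal requirements. It holds when every point has every group within the optimal radius. When this distance is $\lambda<1$ times the optimal radius, the barrier is exactly $2+\lambda$, so moving the greedy centers to nearby members of the required groups is optimal. For two groups, the best factor is known for all values of the mixing parameter and the price of fairness.

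Two cases remain open. For three or more groups we have not determined the threshold as a joint function of $\lambda$ and $\pi$. Also, for $\pi>1$ the reductions in Theorem~\ref{thm:two} choose very unequal requirements, and two equal requirements may allow a better factor.

\end{document}
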